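# Growth of Arbitrarily Small Spacing Errors in a Fixed Narrow Link under Potential-Field Traffic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential-field protocols for small unmanned aircraft systems (sUAS) guarantee separation when the total energy in a link is below a threshold. The error allowed to each vehicle therefore shrinks as the fleet grows. We show that this dependence on the fleet size cannot in general be removed, even in one fixed link whose usable cross-section is less than two interaction ranges wide. For any repulsive forces that are smooth and have positive stiffness at first contact, we construct such a link in which arbitrarily small per-vehicle errors grow to a fixed size, for every damping gain. For sufficiently stiff saturating forces, they grow until a prescribed minimum separation is violated. The link has a specially chosen polygonal cross-section, which depends on neither the initial error nor the damping.

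## 1 Introduction

A traffic rule for sUAS scales well if it can be checked one vehicle at a time. Zhou, Sun, Hwang and Sun [1] proposed regulating each link of a traffic network by a common artificial potential field (APF) protocol. Following the flocking analysis of Olfati-Saber [2], they proved that separation is maintained if the total energy is smaller than the energy of one pair at the minimum separation [1, Theorem 1(iii)]. For $N$ vehicles with locally quadratic potentials, this permits individual errors of order $N^{-1/2}$. Their entry condition depends on the size of the group for the same reason [1, Proposition 3].

One might expect this dependence to be an artifact of the proof. Every vehicle is damped toward the reference velocity, and in a narrow link only a few vehicles can push on any cross-section. It is then natural to ask whether each link has a positive per-vehicle tolerance that is safe for all $N$.

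The closest results concern string stability. For vehicle chains, error amplification is known under relative-position feedback and disturbances [3, 4, 5]. Bounds independent of $N$ are available for suitably designed nonlinear platoon controllers [6, 7]. These works treat a single file with prescribed neighbors. The protocol of [1] has symmetric coupling, absolute velocity damping and no disturbance, and its neighbors are determined by three-dimensional geometry. We know of no earlier answer to the question in this setting.

Our construction borrows an effect from mechanics: a structure can lengthen under compression when it loses stability. This is related to the spring paradox of Cohen and Horowitz [8]. It was studied as a negative compressibility transition by Nicolaou and Motter [9], and realized experimentally by Ducarme et al. [10]. Those structures use elements designed for a particular load. Here the effect must occur at every small load, with identical, purely repulsive vehicles. We tune it through gaps that decay geometrically along a packing, an idea suggested by the confined disk packings of [11].

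This paper makes three contributions: 1) We construct a link with formations that lengthen on buckling at any prescribed small load; 2) We show that the closed-loop dynamics can chain these events, raising an arbitrarily small load to a fixed level; and 3) We deduce that, in a fixed link, spacing errors can grow to a fixed size for all forces that are smooth with positive stiffness at contact, and can violate any prescribed minimum separation for sufficiently stiff saturating forces.

Section 2 describes the elements of the construction. Section 3 formulates the problem and proves the main theorem. Section 4 applies it to two classes of protocols, and Section 5 concludes.

## 2 Elements of the Construction

All formations are invariant under a quarter turn about the axis of the link. They consist of *axis vehicles* and of *rings* of four vehicles.

1. **Latch.** A ring squeezed between two axis vehicles rests against flat walls. It is unstable to sliding sideways, but by symmetry it stays exactly in place unless it is given an initial sideways perturbation.
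2. **Cell.** A chain of $n$ units leaning on one another places a stop at a distance from the latch that is exponentially small in $n$. An axial load reduces this distance. When little of it remains, releasing the latch lengthens the cell.
3. **Train.** In a periodic sequence of cells with fixed period, each release raises the load. A long piece of one periodic train can therefore be loaded by placing it inside another that starts at a lower load.

## 3 Problem Formulation and Counterexample Design

### 3.1 Dynamic model

As in [1], the link is infinitely long and the vehicles are double integrators. We use the frame moving with the reference velocity, and take the range of the pair potential as the unit of length. Write $q_i=(x_i,y_i)\in\mathbb R\times\mathbb R^2$ and $q_{ij}=q_i-q_j$. The closed loop is

$$
\ddot q_i=-K\dot q_i+\sum_{j\ne i}f(1-|q_{ij}|)\frac{q_{ij}}{|q_{ij}|}-\sum_k f_b(A_k\cdot y_i-b_k)\,(0,A_k). \tag{1}
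$$

Here $K>0$, the $A_k$ are unit vectors, and $\Pi=\{y:A_k\cdot y\le b_k\ \forall k\}$ is the part of the cross-section where the boundary potential vanishes. The physical walls lie at the desired boundary clearance outside $\Pi$.

The forces $f,f_b$ are nonnegative, Lipschitz, and zero on $(-\infty,0]$. Their arguments are called *overlaps*. The $\sigma$-norm of [1] is absorbed into $f$. Let $U,U_b$ be the primitives vanishing at $0$. The total energy $H$ satisfies $\dot H=-K\sum_i|\dot q_i|^2$.

### 3.2 Problem formulation

A state is *$\delta$-regular* if all pair overlaps, wall overlaps and speeds $|\dot q_i|$ are less than $\delta$. Given $d_{\min}\in(0,1)$, a state is *safe* if it has a forward solution with $|q_{ij}(t)|\ge d_{\min}$ for all $i\ne j$ and $t\ge0$. We ask whether some $\delta>0$ makes every finite $\delta$-regular state safe.

**Assumption 1** (with parameters $\Lambda\ge2$ and $P^*>0$).

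(a) There is $d_*\in[1/\Lambda,d_{\min})$ with $f(1-d_*)=P^*$. The force $f$ is $C^2$ with $f'>0$ on $[0,h_*]$ for some $h_*>1-d_*$.

(b) Each $g\in\{f,f_b\}$ attains the value $0.9P^*$. Between $0$ and the first point where it does so, $g$ is $C^2$ with $\Lambda^{-1}\le g'\le\Lambda$ and $|g''|\le\Lambda/P^*$.

The proof also uses infinite states, always with bounded velocities and transverse positions. *Local convergence* of states means convergence vehicle by vehicle, with all remaining vehicles leaving every bounded set.

**Lemma 1.** A solution whose separations have a positive lower bound is determined by its initial state. A local limit of safe states with uniformly bounded velocities and transverse positions is safe.

*Proof.* The separation bound limits the number of neighbors. Pair forces are therefore uniformly bounded, and so are velocities and transverse positions on bounded time intervals. Gronwall's inequality in the supremum norm gives uniqueness. In bounded time a vehicle meets only vehicles that started within a bounded distance. The Arzelà–Ascoli theorem then lets us pass to the limit in (1) and in $|q_{ij}|\ge d_{\min}$. ∎

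### 3.3 Link and cell design

Set

$$R^2=0.77,\qquad a^2=0.23,\qquad \rho^2=0.745,\qquad a_T^2=0.255.$$

Consider two vehicles at unit distance from an axis vehicle, one ahead of it and one behind. If their radii are $r,r'$ and their polar angles differ by $\psi$, their squared distance is

$$2+2\sqrt{(1-r^2)(1-r'^2)}-2rr'\cos\psi. \tag{2}$$

Let $\Phi(r,r')$ be the angle at which (2) equals $1$. It has positive derivative in each radius. Put

$$\varphi=\Phi(R,R)\approx18.55^\circ,\qquad \chi=\Phi(R,\rho)\approx11.51^\circ.$$

Let $\alpha,\theta>0$ be small angles and $\beta=\alpha-\alpha^2$. Write $\mathbf e(\psi)=(\cos\psi,\sin\psi)$. The polygon $\Pi$ is bounded by the following six lines and their images under quarter turns.

| Side | Passes through | Angle of outward normal |
|---|---|---|
| odd rear | $R\,\mathbf e(0)$ | $-\alpha$ |
| odd front | $R\,\mathbf e(45^\circ)$ | $45^\circ+\beta$ |
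| even rear | $R\,\mathbf e(45^\circ+\varphi)$ | $45^\circ+\varphi+\alpha$ |
| even front | $R\,\mathbf e(\varphi)$ | $\varphi-\beta$ |
| latch | $\rho\,\mathbf e(45^\circ-\chi)$ | $45^\circ-\chi$ |
| anchor | the point of the odd front side at polar angle $45^\circ+\theta$ | $50^\circ$ |

Each of the first five points lies strictly inside all the other sides. For the latch side this uses $\rho R\cos\chi=\frac12+aa_T<0.743<\rho^2$ and $45^\circ-\chi-\varphi>\chi$. Consecutive normals differ by less than $27^\circ$, so $\Pi$ lies in the disc of radius $0.91$.

A *unit* consists of an axis vehicle, a rear ring, a front ring and another axis vehicle. In its reference position the rings occupy the odd or the even points of the table. The three axial gaps are $a,\Delta,a$, where $\Delta^2=1-(2-\sqrt2)R^2$, so $\Delta\approx0.741$. Up to symmetry a unit has six *inner contacts*: two with the axis vehicles, two with walls, and two between the rings, at angles $\pm45^\circ$.

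A *cell* of odd size $n$ consists of units $1,\dots,n$, alternately odd and even, followed by a latch ring and a last axis vehicle. Consecutive units share an axis vehicle, and the two axial gaps at the latch are $a_T$. The *designated contacts* of the cell are:

- the inner contacts of its units;
- the *leaning contact* between the front ring of unit $j$ and the rear ring of unit $j+1$;
- the contact of the front ring of unit $1$ with the anchor side;
- the contacts of the latch with its wall and its two axis vehicles.

Let $h=(h_e)$ be their overlaps, and $f_e,U_e$ the corresponding forces and potentials. Let $z$ be the displacement of the latch along its side, toward increasing polar angle. Let $\ell$ be the axial length of the cell.

The front ring of unit $n$ is the *stop*. Let $S$ be its distance from the latch, minus $1$. In the reference position, $S=0$ and $\partial_zS=-\kappa$, where $\kappa=R\sin\chi$.

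No other pair is within range near the reference position. Indeed, $\sqrt2\rho>1$, $2a_T>1$ and $a+\Delta>1$, and (2) covers rings on opposite sides of an axis vehicle. Since $45^\circ-\chi>\chi$, this remains true when cells are joined end to end. It also remains true when two cells are joined by a *spacer*, meaning two consecutive axis vehicles at distance at least $1/\Lambda$.

We choose the constants in this order: $\alpha$ small depending on $\Lambda$; then $\theta$ small; then $r_0$ small and $n_0$ large; and finally an upper bound $P_\Lambda$ for $P^*$. Constants in $O_\Lambda(\cdot)$ depend only on $\Lambda$. Through Section 3.4, the other constants may also depend on $\alpha$ and $\theta$, but not on $n$, the load or the forces.

**Lemma 2.** The variables $(h,z)$ with $\|h\|_\infty,|z|\le r_0$ are smooth coordinates for the cell modulo axial translation. Put $t_e=-\frac14\partial_e\ell$. Uniformly in $n$:

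(i) The Hessian of $\ell$ has bounded absolute row sums. The absolute values of the first and second derivatives of $S$ have bounded sum.

(ii) We have $c\le t_e\le0.87$ and $t_e=\bar t_e+O_\Lambda(\alpha^2)$. Here $\bar t_e$ is the same in every unit and vanishes on the leaning and anchor contacts.

(iii) The numbers $\sigma_n=S(0,0)$ are positive and tend to $0$ geometrically, and $\sigma_{n+2}/\sigma_n=1-O_\Lambda(\alpha)$ for $n\ge n_0$.

*Proof.* Let the *twist* $\vartheta_j$ be the angular displacement of the front ring of unit $j$. It is counted counterclockwise for odd $j$ and clockwise for even $j$. Odd and even units are mirror images, so the same formulas describe both.

The twist and the inner overlaps $h^j$ determine a unit smoothly. The wall overlaps put the rings on given lines, the difference of the two ring–ring distances fixes the angle of the rear ring, and the remaining distances fix the axial gaps. Let $\ell_u(\vartheta_j,h^j)$ be the length of the unit.

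With zero overlaps, the rear and front radii have derivatives $R\tan\alpha$ and $-R\tan\beta$ at zero twist. The length is a decreasing symmetric function of these radii. Hence $\partial_\vartheta\ell_u(0)=-\tau$, where $\tau>0$ has order $\alpha^2$.

The leaning contact determines $\vartheta_{j+1}=\Theta(\vartheta_j,h)$, where $\Theta$ involves only $h^j$, $h^{j+1}$ and the leaning overlap. With zero overlaps the condition reads

$$\varphi-\vartheta_j-\vartheta_{j+1}=\Phi\big(r_{\rm front}(\vartheta_j),r_{\rm rear}(\vartheta_{j+1})\big).$$

Thus $\Theta(0)=0$ and

$$\partial_\vartheta\Theta(0)=-\nu,\qquad \nu=\frac{1-k\tan\beta}{1+k\tan\alpha},\qquad k=R\,\partial_r\Phi(R,R)>0.$$

In particular, $1-\nu$ is positive and of order $\alpha$. The anchor gives $\vartheta_1=\theta+O(\|h\|_\infty)$. For small $\theta$ and $r_0$ the recursion contracts with ratio $\nu_1=(1+\nu)/2$. It defines all the twists, and no later unit reaches the anchor side. This gives the coordinates.

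(i) Differentiating the recursion gives, for contacts $e,e'$ of units $i\le i'\le j$,

$$|\partial_e\vartheta_j|+|\partial_e\partial_{e'}\vartheta_j|\le C\nu_1^{\,j-i},$$

with $C$ independent of $\theta$. Contacts of later units do not affect $\vartheta_j$. Summing over $j$ yields $|\partial_e\partial_{e'}\ell|\le C\nu_1^{\,i'-i}$. The function $S$ depends only on $\vartheta_n$, $z$ and boundedly many overlaps. This proves (i).

(ii) Let $D_j$ be the derivative of $\ell$ in $\vartheta_j$ when the later twists follow the recursion. Then $D_j=\partial_\vartheta\ell_u+(\partial_\vartheta\Theta)D_{j+1}$. At zero twists and overlaps,

$$D_j=-\tau\sum_{i=0}^{n-j}(-\nu)^i\in[-\tau,-\tau(1-\nu)].$$

By contraction, these bounds persist up to a factor $2$ for small $\theta$ and $r_0$. Increasing an anchor or leaning overlap increases the twist that it determines. So $t_e$ is bounded below and is $O_\Lambda(\alpha^2)$ on these contacts.

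For an inner contact, $t_e=-\frac14\partial_e\ell_u(0)+O_\Lambda(\alpha^2)$. At $\alpha=0$, the values on the axis, ring–ring and wall contacts are

$$\frac1{4a}\approx0.521,\qquad \frac1{8\Delta}\approx0.169,\qquad \frac R4\Big(\frac1a+\frac{1-1/\sqrt2}{\Delta}\Big)\approx0.544.$$

For the latch they are $1/(4a_T)\approx0.495$ and $\rho/(2a_T)\approx0.855$. This proves (ii).

(iii) For $h=0$ and odd $n$, we have $\vartheta_n>0$ and $\vartheta_{n+2}/\vartheta_n\to\nu^2$. By (2), $S$ vanishes at $\vartheta_n=0$ and has positive derivative there. ∎

### 3.4 Static analysis

The equilibria of a cell under a compressive axial load $P$ are the critical points of

$$G_P(h,z)=4\sum_eU_e(h_e)+4U(-S)+P\ell.$$

Let $Q=f(-S)$, and let $a_\pm$ be the axial gaps at the latch. The equilibrium equations are

$$f_e(h_e)=Pt_e+Q\,\partial_eS,\qquad 4Q\,|\partial_zS|=Pz\,(a_-^{-1}+a_+^{-1}). \tag{3}$$

We say that overlaps lie *in the box* if each lies in the interval of Assumption 1(b). Put $\omega=1/(4\Lambda)$.

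**Lemma 3.** Let $n\ge n_0$ and $0<P\le1.01P^*$. The equations $f_e(h_e)=Pt_e(h,0)$ have a unique solution $h^A(P)$ in the box, and $cP\le h_e^A\le\Lambda P$. The clearance $s_n(P)=S(h^A(P),0)$ satisfies $-C\le s_n'\le-\omega$. Moreover, for every $\bar P\in(0,P^*]$ there is an odd $n$ with $n_0\le n\le C\log(1/\bar P)$ and

$$\omega\bar P/4\le s_n(\bar P)\le\omega\bar P/2. \tag{4}$$

*Proof.* By Lemma 2, the map $h\mapsto(f_e^{-1}(Pt_e(h,0)))_e$ preserves the box and has Lipschitz constant $O(P)$. This gives $h^A$ and its bounds. Differentiating in $P$,

$$(h_e^A)'=t_e/f_e'(h_e^A)+O(P). \tag{5}$$

By Assumption 1(b), the function $t\mapsto t/f_e'(f_e^{-1}(Pt))$ has a Lipschitz constant depending only on $\Lambda$. Hence $(h_e^A)'=v_e+O_\Lambda(\alpha^2)$, where $v_e$ is the value of this function at $\bar t_e$. The $v_e$ are the same in every unit. Differentiating the twist recursion therefore gives

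$$\vartheta_{j+1}'=-\nu\vartheta_j'+d(P)+O_\Lambda(\alpha^2),$$

with $d(P)=O_\Lambda(1)$ independent of $j$. For $n\ge n_0$ it follows that $\vartheta_n'=d(P)/(1+\nu)+O_\Lambda(\alpha)$. Thus

$$s_n'(P)=-\gamma(P)+O_\Lambda(\alpha), \tag{6}$$

where $-\gamma(P)$ is the derivative computed at the reference position for $\alpha=0$, with the same twist rate in every unit.

We now find the sign of $\gamma$. At $\alpha=0$, the two ring–ring overlaps grow at equal rates, so the two rings of a unit twist together. To first order, all rings of the units have the same axis overlap $u$ and radius $r$, and both increase with $P$. The leaning condition is

$$4(1-u)^2-2r^2\big(1+\cos(\varphi-2\vartheta)\big)=1,$$

so $\vartheta$ decreases. Let $u_T$ and $r_T$ be the axis overlap and radius of the latch, which also increase. Then

$$(1+S)^2=(1-u)^2+(1-u_T)^2+2\sqrt{\big((1-u)^2-r^2\big)\big((1-u_T)^2-r_T^2\big)}-2rr_T\cos(\chi+\vartheta).$$

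All five changes decrease $S$. The change of $u_T$ alone contributes at least $0.49/\Lambda$ to $\gamma$. So $0.49/\Lambda\le\gamma=O_\Lambda(1)$, and (6) gives the bounds on $s_n'$.

Finally, $s_n(\bar P)=\sigma_n-\int_0^{\bar P}\gamma+O_\Lambda(\alpha\bar P)$. By Lemma 2(iii), for small $P^*$ some odd $n\ge n_0$ satisfies

$$\sigma_n=\int_0^{\bar P}\gamma+\tfrac38\omega\bar P+O_\Lambda(\alpha\bar P).$$

This gives (4). Since $\sigma_n$ has order $\bar P$, we also get $n\le C\log(1/\bar P)$. ∎

A cell chosen in this way is *tuned* to $\bar P$. Its *working range* is $|P-\bar P|\le\bar P^{9/8}$, where $\omega P/5\le s_n(P)\le\omega P$. The lower bound also holds at all smaller loads. So $A(P)=(h^A(P),0)$ is an equilibrium at all these loads. We call it the *armed* state and denote its length by $\ell_A(P)$.

By Lemma 2(i), the Hessian of $4\sum U_e+P\ell(h,0)$ lies between $cI$ and $CI$ on the box. Hence

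$$\ell_A'=-\nabla\ell^{T}(\nabla^2G_P)^{-1}\nabla\ell\in[-Cn,-cn]. \tag{7}$$

On the set $W_0(P)=\{z=0,\ \|h-h^A(P)\|_2\le P^{5/4}\}$ the stop is not touched, and

$$G_P-G_P(A)\ge c\|h-h^A\|_2^2. \tag{8}$$

**Proposition 1.** Let $P$ be in the working range of a tuned cell, let $s=s_n(P)$, and define

$$W(P)=\{\|h-h^A(P)\|_2\le P^{5/4},\ 0\le z\le2s/\kappa\}.$$

(i) $G_P$ attains its minimum over $W(P)$ at an interior point $B(P)$, the *released* state. We have $0<\Gamma(P):=G_P(A)-G_P(B)\le CP^3$, and $G_P\ge G_P(A)$ on the boundary of $W(P)$.

(ii) $B(P)$ is the only critical point with $z>0$ and overlaps in the box. Its Hessian is positive definite, and its length satisfies $-Cn\le\ell_B'\le-cn$.

(iii) $cP^2\le\ell_B(P)-\ell_A(P)\le CP^2$.

*Proof.* (i) In $W(P)$ we have $\vartheta_n=O(P)$, and so $S=s-\kappa z+O(P^{5/4})$. The stop overlap is at most $2\omega P$, so its force is at most $P/2$. Since $\ell(h,z)\ge\ell(h,0)-Cz^2$,

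$$G_P-G_P(A)\ge c\|h-h^A\|_2^2+c\max(-S,0)^2-CPz^2.$$

The last term is $O(P^3)$ and vanishes on $z=0$. On the other boundary faces the positive terms are at least $cP^{5/2}$. Increasing $z$ slightly from $A$ lowers $G_P$. This proves (i).

(ii) By (3), a critical point with $z>0$ has $Q>0$. Replace the coordinate $z$ by the stop overlap $-S$. By Lemma 2(i), the Hessian of $\ell$ remains bounded in operator norm. The Hessian of $G_P$ therefore lies between $cI$ and $CI$ on the box. This gives uniqueness, smooth dependence on $P$, and the analogue of (7).

(iii) The second equation of (3) gives $Q=Pz/(2a_T\kappa)+O(P^3)$. Thus the stop overlap is $O(P^2)$, and $z=s/\kappa+O(P^{5/4})$.

Put $\xi=h^B-h^A$ and subtract the first equations of (3) at $B$ and at $A$. The change of $(Pt_e)_e$ has $\ell^1$ norm at most $CP(\|\xi\|_1+z^2)$, so $\|\xi\|_1=O(P^2)$. Using $|f_e''|\le\Lambda/P^*$, we obtain

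$$\xi_e=Q\,\partial_eS(A)/f_e'(h^A_e)+\epsilon_e,\qquad \|\epsilon\|_1=O(P^3).$$

Together with (5), this gives

$$
\begin{aligned}
\ell_B-\ell_A&=-4\sum_et_e\xi_e-\frac{z^2}{a_T}+O(P^3)
=-4Q\,s_n'-\frac{z^2}{a_T}+O(P^3)\\
&=\frac{s\,(-2Ps_n'-s)}{a_T\kappa^2}+O(P^{9/4}).
\end{aligned}
$$

Now use $-s_n'\ge\omega$ and $\omega P/5\le s\le\omega P$. ∎

**Remark 1.** Sliding shortens the latch by an amount of order $z^2$. The reaction of the stop relieves other contacts and lengthens the cell by an amount of order $Pz$. Tuning makes the second effect the larger one.

### 3.5 Release sequence design

Fix $K>0$ and a lower bound $P_{\rm low}>0$ for all loads that will be used. Cells will be tuned to loads above $P_{\rm low}$, so only finitely many sizes occur. Choose $\lambda>0$ with $\lambda^2+K\lambda\le P_{\rm low}/4$.

A *train* is a two-sided infinite sequence of cells and spacers, with no two spacers adjacent. An *equilibrium train at load* $P\le P^*$ has every spacer at overlap $f^{-1}(P)$. Each of its cells is either armed, with $P$ in or below its working range, or released, with $P$ in its working range.

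As long as a latch does not touch its stop, it satisfies exactly

$$\ddot z+K\dot z=wz,\qquad w=\frac{f(h_-)}{1-h_-}+\frac{f(h_+)}{1-h_+}, \tag{9}$$

where $h_\pm$ are its axis overlaps. This holds because its two neighbors stay on the axis and its wall force is normal to the $z$ direction. Near $W_0(P)$ we have $w\ge P/2$. The quantity $\eta=\dot z-\lambda z$ satisfies

$$\dot\eta+(K+\lambda)\eta=(w-\lambda^2-K\lambda)z. \tag{10}$$

So the conditions $z\ge0$, $\dot z\ge\lambda z$ are preserved, and so is the rest state $z=\dot z=0$.

Below, $z=(z_j)$ collects the latch coordinates of the armed cells. The vector $u$ collects the deviations from equilibrium of all other coordinates and of their velocities.

**Lemma 4.** For each load $P$ there are $r,C_0>0$ with the following property. For every equilibrium train $E$ at load $P$ and every $\zeta$ with $\|\zeta\|_\infty\le r$, there is a unique symmetric solution $X_E(t;\zeta)$, $t\le0$, satisfying

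$$z(0)=\zeta,\qquad \|X_E(t;\zeta)-E\|_\infty\le C_0re^{\lambda t}.$$

It depends continuously on $\zeta$, and is spatially periodic if $E$ and $\zeta$ are. If $\zeta\ge0$, then $z_j\ge0$ and $\dot z_j\ge\lambda z_j$, with $z_j\equiv0$ when $\zeta_j=0$.

*Proof.* We use the Lyapunov–Perron method. At $E$ every contact is strictly open or strictly closed. The vector field is therefore $C^2$ nearby, with bounds uniform over the finitely many types of pieces. The energy is even in each $z_j$, so the linearizations for $u$ and $z$ decouple.

The length $\ell$ is linear in Cartesian coordinates. Thus the energy of a piece has the same Hessian as $G_P$. With armed latches held fixed, this Hessian is positive definite modulo translation. The linearization for the position part $v$ of $u$ is therefore $\ddot v+K\dot v+\mathsf Hv=0$, where $\mathsf H$ is bounded, banded and positive semidefinite.

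The quantity $\|\dot v+Kv\|_2^2+\|\dot v\|_2^2+2\langle\mathsf Hv,v\rangle$ does not increase. So the propagator $e^{t\mathcal L}$ is bounded on $\ell^2$, and its entries are bounded. By the exponential series, the entries farther than $C(1+t)$ from the diagonal have bounded row sums. Hence $\|e^{t\mathcal L}\|_{\infty\to\infty}\le C(1+t)$.

Work in the norm $\sup_{t\le0}e^{-\lambda t}\|\cdot\|_\infty$. The equation $\dot u=\mathcal Lu+g$ has the unique solution $u(t)=\int_{-\infty}^te^{(t-t')\mathcal L}g(t')\,dt'$, of norm at most $C\|g\|$.

Let $w_j^0$ be the value of $w$ at $E$. The equation $\ddot z_j+K\dot z_j-w_j^0z_j=g_j$ with $z_j(0)=\zeta_j$ also has a unique solution, of norm at most $C(|\zeta_j|+\|g_j\|)$. This is because one characteristic root is negative and the other exceeds $\lambda$. The nonlinear remainders are quadratic, so the contraction principle gives existence, uniqueness and continuity. Periodicity follows from uniqueness.

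By (9), $z_j$ has no negative interior minimum and no positive interior maximum. This gives its sign. Integrating (10) from $-\infty$ gives $\eta\ge0$. ∎

Call a periodic equilibrium train $E$ *vulnerable* if $X_E(0;\zeta)$ is unsafe for some $\zeta\ge0$ with the same period and $\|\zeta\|_\infty\le r$. By shifting time backward and using uniqueness, $\zeta$ can then be taken arbitrarily small.

Let $Y$ be a finite sequence of spacers and armed cells tuned to loads at least $\bar P$. Consider the train whose period consists of $Y$ and $M$ further cells tuned to $\bar P$. If $i$ of these $M$ cells are released, the period at load $P$ has length

$$L_i(P)=\ell_Y(P)+i\,\ell_B(P)+(M-i)\,\ell_A(P).$$

Fix $L=L_M(\bar P)$. By (7) and Proposition 1, the equations $L_i(P_i)=L$ have unique solutions in the working range, with

$$\bar P-C\bar P^2\le P_0<P_1<\dots<P_M=\bar P. \tag{11}$$

Let $E_i$ be the equilibrium train at load $P_i$ with the first $i$ of the $M$ cells released.

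**Proposition 2.** If $E_{i+1}$ is vulnerable, then so is $E_i$.

*Proof.* Suppose that $E_i$ is not vulnerable. All solutions considered here have period $L$, and $H$ denotes the energy per period. Let $J$ index the cells that are armed in $E_{i+1}$.

In Lemma 4, give the next cell to be released a fixed small positive amplitude. Give the cells in $J$ small amplitudes $p_j\ge0$. Let $X^p(t)$ be the resulting solution from $E_i$, continued forward. By hypothesis it is safe.

*Step 1: $X^0$ converges to $E_{i+1}$.* Assign the set $W(P_i)$ to the $i+1$ cells outside $J$, and $W_0(P_i)$ to the cells in $J$. At very negative times all cells lie in their assigned sets. While they remain there, the latches in $J$ stay at zero by (9).

For a spacer put $G_P=U(h)+P(1-h)$. On the safe range this is at least its value at $h=f^{-1}(P)$. Let $\underline G$ be the equilibrium value for a spacer, and the minimum over the assigned set for a cell. Since $X^0$ is not constant, $H<H(E_i)$. Adding $P_iL$ to both sides gives

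$$\sum_{\rm pieces}\big(G_{P_i}-\underline G\big)<\Gamma(P_i)\le CP_i^3. \tag{12}$$

Every term is nonnegative. A cell on the boundary of $W(P_i)$ would contribute at least $\Gamma(P_i)$, by Proposition 1(i). A cell on the relative boundary of $W_0(P_i)$ would contribute at least $cP_i^{5/2}$, by (8). So no cell ever reaches these boundaries.

The total axial momentum per period is a multiple of $e^{-Kt}$ and is bounded in the past, so it vanishes. The mean axial position is thus constant, and the orbit is bounded. By LaSalle's principle, its limit points are equilibria. They also satisfy (12).

In such an equilibrium all pieces carry the same load $P$. Equations (3), applied to a released cell, give $P=P_i+O(P_i^{5/4})$, which is in the working range. By the uniqueness in Lemma 3 and Proposition 1(ii), the cells in $J$ are at $A(P)$ and the others at $B(P)$. Hence $L_{i+1}(P)=L$ and $P=P_{i+1}$. After a translation, $X^0(t)\to E_{i+1}$.

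*Step 2: choice of the remaining amplitudes.* Fix the mean axial position. The Hessian in $u$ at $E_{i+1}$ is then positive definite. So in a neighborhood $\mathcal N$ of $E_{i+1}$, equation (9) holds for $j\in J$ and

$$H-H(E_{i+1})\ge c'\big(|u|^2+|\dot z|^2\big)-C'|z|^2. \tag{13}$$

Here $c'$ and $C'$ may depend on the train. By (13), there is $r_1>0$ such that a solution in $\mathcal N$ with $H<H(E_{i+1})+r_1^2$ cannot leave $\mathcal N$ while $\|z\|_\infty\le r_1$.

By Step 1 and continuity, we can choose $t_0>0$ and then $p_0>0$ such that the following holds for all $p\in[0,p_0]^J$. The latches in $J$ obey (9) up to time $t_0$, and $X^p(t_0)$ lies in $\mathcal N$, with this energy bound and with $\|z\|_\infty<r_1$.

Let $t_p>t_0$ be the first time at which $\|z\|_\infty=r_1$, with $t_p=\infty$ for $p=0$. Up to that time $\dot z_j\ge\lambda z_j\ge0$. So the crossing is transversal, and $\min(T,t_p)$ is continuous in $p$ for every $T>t_0$.

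Choose a small $\zeta\ge0$, with $\|\zeta\|_\infty<r_1$, such that $X_{E_{i+1}}(0;\zeta)$ is unsafe. Define

$$Z(p)=e^{\lambda(T-t)}z^p(t),\qquad t=\min(T,t_p).$$

Then $Z_j=0\le\zeta_j$ on the face $p_j=0$. For large $T$, we have $Z_j\ge p_0e^{\lambda T}>\zeta_j$ on the face $p_j=p_0$.

The Poincaré–Miranda theorem [12] states that a continuous map from a cube in $\mathbb R^J$ to $\mathbb R^J$ has a zero if each component is nonpositive on the corresponding lower face and nonnegative on the upper face. Hence $Z(p)=\zeta$ for some $p=p(T)$. Since $\|\zeta\|_\infty<r_1$, we must have $t_p>T$. So $z^p(T)=\zeta$ and $p(T)\le e^{-\lambda T}\zeta$.

*Step 3: passage to the limit.* Along a sequence $T\to\infty$, the solutions $X^{p(T)}(T+\cdot)$ converge to a solution on $(-\infty,0]$. It satisfies $z(0)=\zeta$ and $0\le z(t)\le e^{\lambda t}\zeta$.

Since $p(T)\to0$ and $H$ does not increase, Step 1 shows that the limit has $H\le H(E_{i+1})$. By (13), its distance from $E_{i+1}$ is at most $C''\|\zeta\|_\infty e^{\lambda t}$, with $C''$ independent of $\zeta$. For small $\zeta$, Lemma 4 identifies it with $X_{E_{i+1}}(\cdot\,;\zeta)$. Its state at time $0$ is a limit of safe states, and so is safe by Lemma 1. This contradicts the choice of $\zeta$. ∎

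Steps 2 and 3 are a version of the classical inclination lemma. We gave a direct argument because the vector field is only Lipschitz where a latch meets its stop.

**Proposition 3.** Suppose there is a vulnerable train at load $\bar P\in[2P_{\rm low},P^*]$ whose cells are all armed and tuned to loads at least $\bar P$. Then there is such a train at a load $P_0$ with

$$\frac{\bar P}2\le P_0\le\bar P-\frac{c\bar P^2}{\log(1/\bar P)},$$

where $c>0$ depends only on $\Lambda$ and the link.

*Proof.* Let $E$ be the given train, and let $X_E(0;\zeta)$ be unsafe. Let $Y$ consist of $m$ periods of $E$, and append $M$ cells tuned to $\bar P$, as above. The equation $L_0(P_0)=L$ reads

$$\ell_A(P_0)-\ell_A(\bar P)=\ell_B(\bar P)-\ell_A(\bar P)-\frac{\ell_Y(P_0)-\ell_Y(\bar P)}M.$$

For fixed $m$, the last term tends to $0$ as $M\to\infty$. By (7) and Proposition 1(iii), we can choose $M=M(m)$ so that $\bar P-P_0\ge c\bar P^2/n$. Together with (11) and $n\le C\log(1/\bar P)$, this gives the bounds on $P_0$.

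The train $E_M$ has load $\bar P$. Give each of its $m$ copies of the old period the amplitudes $\zeta$, and center it at the middle copy. The constants of Lemma 4 do not depend on $m$ or $M$. As $m\to\infty$, a subsequence of the resulting solutions therefore converges locally to a solution that satisfies the defining conditions of $X_E(\cdot\,;\zeta)$. By uniqueness, the limit is $X_E(\cdot\,;\zeta)$.

By Lemma 1, these solutions cannot all be safe. So $E_M$ is vulnerable for some $m$. Applying Proposition 2 $M$ times shows that $E_0$ is vulnerable. ∎

### 3.6 Failure of per-vehicle tolerances

**Theorem 1.** For every $\Lambda\ge2$ there are a convex polygon $\Pi$, with $24$ sides and diameter less than $2$, and a number $P_\Lambda>0$ with the following property. Let Assumption 1 hold with $P^*\le P_\Lambda$. Then for every $K>0$ and every $\delta>0$ there are a finite $N$ and a nonempty open set of $\delta$-regular states of $N$ vehicles from which (1) brings two vehicles closer than $d_{\min}$.

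*Proof.* Take the polygon of Section 3.3 and $P_{\rm low}=\frac14\min(P^*,\delta/\Lambda)$.

Start with the train at load $P^*$ whose period consists of one spacer and one armed cell tuned to $P^*$. Its spacer has length $d_*<d_{\min}$, so it is vulnerable with $\zeta=0$.

Apply Proposition 3 as long as the load is at least $2P_{\rm low}$. The decrements have a positive lower bound. After finitely many steps we obtain a vulnerable train $E$, with all cells armed, at a load below $2P_{\rm low}$. All its overlaps are at most $2\Lambda P_{\rm low}\le\delta/2$.

For a suitable $\zeta$ and large $T$, the state $X_E(-T;\zeta)$ is both $\delta$-regular and unsafe. Its finite truncations converge to it locally. By Lemma 1, one of them is unsafe, so its solution reaches a distance below $d_{\min}$ in finite time. By continuous dependence, the same holds for all nearby initial states, symmetric or not. ∎

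**Remark 2.** In a $\delta$-regular state, the energy of any fixed number of vehicles tends to $0$ with $\delta$. So in this link, the total energy in [1, Theorem 1(iii)] cannot be replaced by the energy per vehicle, per pair, or per stretch of fixed length, however small the threshold.

**Remark 3.** The transverse geometry matters. Suppose all vehicles are on the axis, $f$ is nondecreasing with Lipschitz constant $L_f$, and $K^2\ge8L_f$. The successive overlaps $h_i$ and the quantities $k_i=h_i+2\dot h_i/K$ satisfy

$$\dot h_i=\tfrac K2(k_i-h_i),\qquad \dot k_i=\tfrac K2(h_i-k_i)+\tfrac2K\big(f(h_{i-1})-2f(h_i)+f(h_{i+1})\big).$$

This system is cooperative. For small $\delta$, the standard comparison principle keeps the overlaps of a $\delta$-regular file below $(1+4/K)\delta$ for every $N$.

## 4 Examples

**Corollary 1** (forces with positive stiffness at contact). Let $f$ and $f_b$ be $C^2$ on some interval $[0,h_1]$, with positive right derivatives at $0$. There are a polygon $\Pi$ of diameter less than $2$ and a number $h_0>0$ such that, for all $K,\delta>0$, some finite $\delta$-regular state develops a pair overlap greater than $h_0$.

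*Proof.* Choose $\Lambda\ge2$ so that both derivatives lie in $(\Lambda^{-1},\Lambda)$. Take $d_{\min}=1-h_0$ and $d_*=1-2h_0$. For small $h_0$, Assumption 1 holds with $P^*=f(2h_0)\le P_\Lambda$. ∎

This covers the $\log\cosh$ potentials simulated in [1], including their $\sigma$-norm. In this link, their desired configurations are not stable in the per-vehicle sense uniformly in $N$.

**Corollary 2** (stiff saturating forces). For every $d_{\min}\in(0,1)$ there are a polygon $\Pi$ of diameter less than $2$ and a number $\mu_0>0$ with the following property. Let $f(h)=f_b(h)=F\tanh(h/\mu)$ for $h\ge0$, where $F>0$ and $0<\mu\le\mu_0$. Then for all $K,\delta>0$, some finite $\delta$-regular state leads to a separation below $d_{\min}$.

*Proof.* Rescaling time changes only $K$ and the velocity tolerance, so we may take $F=\mu$. Let $d_*=d_{\min}/2$ and $\Lambda=\max(6,2/d_{\min})$. Then $P^*\le\mu$. Wherever $f\le0.9P^*$, we have $0.19\le f'\le1$ and $|f''|\le1/\mu$. So Assumption 1 holds, and we take $\mu_0=P_\Lambda$. ∎

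## 5 Conclusion

We have shown that the total-energy safety condition for APF traffic control cannot in general be improved to a per-vehicle condition. This holds even after the link, the potentials and the damping have all been fixed. The mechanism is a cascade of buckling events, each of which dissipates energy and yet raises the axial load.

The result has three limits. The cross-section is specially designed, and we do not know whether a rectangular or a generic link behaves in the same way. For general forces we prove growth only to a fixed, possibly small, overlap; violation of an arbitrary minimum separation is proved for stiff saturating forces. Finally, the fleet is specified as an initial state along the link, and the proof gives neither an upper bound on its size nor a lower bound on the measure of the unsafe set.
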